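# Intrinsic Characterization of Amenability in the $\mathcal C^2$, Hölder and Semialgebraic Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function is amenable if it is locally a convex function of finitely many smooth ones, under a constraint qualification. Two consequences of this can be tested on the function alone: a subgradient inequality with some modulus, and containment of the domain in a manifold of the right dimension. For a concave modulus and $n\ge2$, we prove that these conditions imply amenability for all lower semicontinuous functions on $\mathbb R^n$ if and only if the modulus is bounded by a Hölder modulus. This gives intrinsic characterizations of amenability when the data have Hölder continuous derivatives, and when the function is semialgebraic. Strong amenability is characterized as well. In particular, every lower-$\mathcal C^{1,\alpha}$ function is amenable, through one universal data mapping, whereas a lower-$\mathcal C^1$ function need not be.

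## 1 Introduction

Much of nonsmooth optimization starts from the assumption that the problem at hand has the form

$$(\mathcal P)\qquad \text{minimize } f(x)=g(F(x)) \text{ over } x\in\mathbb R^n,$$

with a smooth *data mapping* $F:\mathbb R^n\to\mathbb R^m$ and a convex *model function* $g$, whose infinite values express the constraints. When a constraint qualification also holds, $f$ is called *amenable* [10]. An extensive first- and second-order calculus is then available. The hypothesis only asserts that some representation exists, however, and gives no way of recognizing this from $f$.

Poliquin and Rockafellar [11, Thm. 2.7] determined the scope of the format when $g$ is polyhedral and $F$ is $\mathcal C^2$. It then covers exactly the minimization of a finite max of $\mathcal C^2$ functions under finitely many $\mathcal C^2$ constraints. We take up their question for arbitrary convex $g$.

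The constraint qualification is what gives the question content. Near a point where it is finite, any lower semicontinuous function is a supremum of functions $a-\rho|x-z|^2$, hence a convex function of $(x,|x|^2)$. Under the qualification two restrictions appear, as explained in Section 2. The subgradients $v\in\partial f(x)$ obey a *lower estimate*

$$f(x')\ \ge\ f(x)+\langle v,x'-x\rangle-c\,(1+|v|)\,|x'-x|\,\omega(|x'-x|),$$

where $\omega$ is the modulus of continuity of $\nabla F$. Also, $\operatorname{dom}f$ lies locally in a *carrier*, a manifold whose tangent space at the point in question is spanned by the tangent cone to $\operatorname{dom}f$. Are these two conditions sufficient?

Section 3 shows that they are for $\mathcal C^2$ data. The estimate with $\omega(r)=r$ and a $\mathcal C^2$ carrier together characterize strong amenability. They make $f$ the sum of a smooth function and a convex one in suitable coordinates.

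Below $\mathcal C^{1,1}$ no such description is possible. The kinks of $f$ can have infinite total strength on every interval, so subtracting a smooth function cannot make $f$ convex. Section 4 proves that the two conditions suffice nevertheless when $\omega(r)=r^\alpha$. For $0<\beta<\alpha<1$ we construct a single $\mathcal C^{1,\beta}$ curve $\gamma$ in a finite-dimensional space such that, for instance, every lower-$\mathcal C^{1,\alpha}$ function has the local form

$$f(x)=g\big(\gamma(x_1),\dots,\gamma(x_n)\big)\quad\text{with } g \text{ finite and convex.}$$

For a universal mapping, the dimension used is optimal up to a factor depending on $\alpha$. It follows from the construction that the two conditions, with any modulus, characterize amenability among semialgebraic functions.

Section 5 shows that these results are sharp. One cannot take $\beta=\alpha$. For *every* concave modulus not bounded by a Hölder modulus, there is an extended-real-valued function on $\mathbb R^2$ that meets both conditions and is not amenable. There is also a finite lower-$\mathcal C^1$ function that is not amenable. We do not characterize the individual nonsemialgebraic functions that are amenable only through $\mathcal C^1$ data.

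The necessity of the estimate is largely known. For $\omega(r)=r$ it is in essence the primal-lower-nice property, which Poliquin [9] verified for convex compositions. Other geometric consequences of amenability appear in Lewis, Nicolae and Tian [6]. For finite functions, such estimates correspond to the lower-$\mathcal C^1$, lower-$\mathcal C^{1,\alpha}$ and lower-$\mathcal C^2$ classes of Spingarn [14], Daniilidis and Malick [5], and Rockafellar [12].

The converses known to us concern $\omega(r)=r$. Lower-$\mathcal C^2$ functions are locally convex up to a quadratic [12], [13, Thm. 10.33], and Lytchak [7] determines when a set of positive reach is locally $\mathcal C^{1,1}$-equivalent to a convex set. Section 3 extends these ideas to extended-real-valued functions. The failure of additive decomposition for Hölder moduli is discussed by Cannarsa and Sinestrari [4, Sec. 2.1]. Our curve borrows the separation of scales in Assouad's embedding theorem [1], the spirals of Nash [8], and Bony's paraproduct [3].

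## 2 Lower estimates and carriers

Throughout, $f:\mathbb R^n\to\overline{\mathbb R}$ is lsc (lower semicontinuous) and finite at $\bar x$, hence bounded below near $\bar x$. Where $f(x)$ is finite, $\partial f(x)$ is the set of $v$ with $f(x')\ge f(x)+\langle v,x'-x\rangle+o(|x'-x|)$. Elsewhere it is empty. We write $T$ for the tangent cone to $\operatorname{dom}f$ at $\bar x$, consisting of the limits of $(x_k-\bar x)/t_k$ with $x_k\in\operatorname{dom}f$ and $t_k\searrow0$.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that tends to $0$ at $0$. The class $\mathcal C^{1,\alpha}$ consists of the mappings with locally $\alpha$-Hölder derivative.

**Definition 2.1** [10], [11]**.** *The function $f$ is amenable at $\bar x$ if $f=g\circ F$ near $\bar x$, where $F$ is a $\mathcal C^1$ mapping into some $\mathbb R^m$, $g$ is proper, lsc and convex, and for $D=\operatorname{dom}g$,*

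$$y\in N_D(F(\bar x)),\quad \nabla F(\bar x)^Ty=0\quad\Longrightarrow\quad y=0. \tag{CQ}$$

*It is $\mathcal C^{1,\alpha}$-amenable if $F$ can be taken $\mathcal C^{1,\alpha}$, and strongly amenable if $F$ can be taken $\mathcal C^2$.*

**Definition 2.2.**

(a) *$f$ satisfies $(L_\omega)$ at $\bar x$ if there are $c>0$ and a neighborhood $U$ of $\bar x$ such that*
$$f(x')\ge f(x)+\langle v,x'-x\rangle-c(1+|v|)|x'-x|\,\omega(|x'-x|)$$
*for all $x,x'\in U$ and $v\in\partial f(x)$. For $\omega(r)=r^\alpha$ we write $(L_\alpha)$.*

(b) *A carrier for $f$ at $\bar x$ is a $\mathcal C^1$ submanifold that contains all points of $\operatorname{dom}f$ near $\bar x$ and has tangent space $\operatorname{span}T$ at $\bar x$. If $\operatorname{span}T=\mathbb R^n$, so that $\mathbb R^n$ is a carrier, $f$ is solid at $\bar x$.*

(c) *A $\mathcal C^1$ mapping $F$ supports $f$ at $\bar x$ if there are $B>0$ and a neighborhood $U$ of $\bar x$ such that, for every $x\in U$ and $v\in\partial f(x)$, some multiplier $y$ satisfies*
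$$\nabla F(x)^Ty=v,\qquad |y|\le B(1+|v|),\qquad f(x')\ge f(x)+\langle y,F(x')-F(x)\rangle\ \text{ for all }x'\in U. \tag{2.1}$$

By Taylor's formula, (c) implies $(L_\omega)$ with $\omega$ a local modulus of continuity of $\nabla F$.

**Example 2.3.** *Let $f$ be lower-$\mathcal C^1$, so that locally $f=\max_\sigma f_\sigma$ over a compact index space, with $f_\sigma(x)$ and $\nabla f_\sigma(x)$ jointly continuous. Then $f$ is solid, has subgradients everywhere, and satisfies $(L_\omega)$ for any common modulus $\omega$ of the gradients $\nabla f_\sigma$. When this can be taken to be a multiple of $r^\alpha$, $f$ is called lower-$\mathcal C^{1,\alpha}$.*

**Detail.** Active gradients are subgradients, and the directional derivative of $f$ is the max of those of the active functions [13, Thm. 10.31]. Given $v\in\partial f(x)$ and $x'$, some active $\sigma$ therefore has $\langle v,x'-x\rangle\le\langle\nabla f_\sigma(x),x'-x\rangle$. Apply Taylor's formula to $f_\sigma\le f$. □

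**Proposition 2.4.** *If $f$ is amenable at $\bar x$ with data mapping $F$, then $F$ supports $f$ at $\bar x$, and $f$ has a carrier of the same smoothness class as $F$.*

**Proof.** We claim that at all $x\in\operatorname{dom}f$ near $\bar x$, condition (CQ) holds and $|y|\le B(1+|\nabla F(x)^Ty|)$ for all $y\in\partial g(F(x))$, with a fixed $B$. Otherwise there are $x_k\to\bar x$ and $y_k\ne0$ with $\nabla F(x_k)^Ty_k/|y_k|\to0$, where either $y_k\in N_D(F(x_k))$, or $y_k\in\partial g(F(x_k))$ and $|y_k|\to\infty$. The values $g(F(x_k))$ are bounded below. In either case, then, a cluster point $y$ of $y_k/|y_k|$ has $\langle y,u-F(\bar x)\rangle\le0$ for all $u\in D$. This contradicts (CQ).

Wherever (CQ) holds, $\partial f(x)=\nabla F(x)^T\partial g(F(x))$ by the chain rule [13, Thm. 10.6]. The subgradient inequality for $g$ now gives (2.1).

Write $\operatorname{aff}D=F(\bar x)+E$. Since $E^\perp\subset N_D(F(\bar x))$, condition (CQ) makes $F$ transversal to $\operatorname{aff}D$ at $\bar x$. Thus $M=F^{-1}(\operatorname{aff}D)$ is locally a manifold of the class of $F$. It contains $\operatorname{dom}f$ near $\bar x$ and has tangent space $S=\nabla F(\bar x)^{-1}E$.

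The affine set $F(\bar x)+\operatorname{rge}\nabla F(\bar x)$ meets $\operatorname{ri}D$, since a separating vector would violate (CQ). Hence the vectors $d$ with $F(\bar x)+\nabla F(\bar x)d\in\operatorname{ri}D$ form a nonempty open subset of $S$. For such $d$, take a curve in $M$ with $x(0)=\bar x$ and $\dot x(0)=d$. Then $F(x(t))=(1-t)F(\bar x)+tu_t$, where $u_t\in\operatorname{aff}D$ tends to $F(\bar x)+\nabla F(\bar x)d$. So $F(x(t))\in D$ for small $t>0$, and $d\in T$. Therefore $T$ spans $S$. □

**Example 2.5.** *The indicator of $\{x\in\mathbb R^2\mid |x_2|\le x_1^2\}$ satisfies $(L_1)$ at $0$ but has no carrier there, so it is not amenable.*

**Detail.** The nonzero subgradients are the positive multiples of $(-2t,\pm1)$ at $x=(t,\pm t^2)$. For $x'$ in the set, $\langle(-2t,\pm1),x'-x\rangle\le(x_1'-t)^2$. The cone $T$ is a line, but the set has interior points arbitrarily near $0$. □

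Three lemmas reduce the converse of Proposition 2.4 to finding a supporting mapping.

**Lemma 2.6.** *If $f$ is solid and satisfies some $(L_\omega)$ at $\bar x$, there are $d\in\mathbb R^n$ and $a\ge0$ such that*
$$\langle v,d\rangle\le a-|v|\quad\text{for all $x$ near $\bar x$ and } v\in\partial f(x). \tag{2.2}$$

**Proof.** Suppose $x_k\to\bar x$, $v_k\in\partial f(x_k)$, $|v_k|\to\infty$ and $v_k/|v_k|\to w$. Divide the lower estimate by $|v_k|$ and use the lower bound on $f(x_k)$. This gives $\langle w,x'-\bar x\rangle\le c|x'-\bar x|\,\omega(2|x'-\bar x|)$ for $x'\in U\cap\operatorname{dom}f$. Thus $w$ is polar to $T$.

Take a basis $\xi_1,\dots,\xi_n$ in $T$. Every vector $w$ polar to $T$ has $\langle w,\sum\xi_i\rangle=-\sum|\langle w,\xi_i\rangle|$. So some positive multiple $d$ of $\sum\xi_i$ has $\langle w,d\rangle\le-2$ for all such unit vectors. If (2.2) failed for every $a$ and every neighborhood, we would get a sequence as above with $\langle w,d\rangle\ge-1$. □

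**Lemma 2.7.** *If $f$ is solid at $\bar x$ and $F$ supports $f$ there, then $f$ is amenable at $\bar x$ with data mapping $F$.*

**Proof.** Choose a closed ball $V\subset U$ about $\bar x$, of radius $4\rho$, on which $f$ is bounded below, (2.2) holds, and $\nabla F$ oscillates by at most $1/(2B(1+|d|))$. Let $g$ be the supremum of the affine functions
$$\ell(u)=f(x)+\langle y,u-F(x)\rangle$$
over all $x\in V$, $v\in\partial f(x)$ and $y$ as in (2.1). Then $g$ is lsc and convex, and $g\circ F\le f$ on $V$.

Fix $x'$ with $|x'-\bar x|<\rho$. Let $x_\lambda$ minimize $f+|\cdot-x'|^2/2\lambda$ over $V$, with minimum value $e_\lambda$, and put $r=|x'-x_\lambda|$. Comparison with $\bar x$ gives $r<2\rho$ for small $\lambda$. Hence $x_\lambda\in\operatorname{int}V$ and $(x'-x_\lambda)/\lambda\in\partial f(x_\lambda)$. For an associated $\ell$,
$$\ell(F(x'))\ \ge\ f(x_\lambda)+\frac{r^2}{\lambda}-B\Big(1+\frac r\lambda\Big)\frac r{2B}\ =\ e_\lambda-\frac r2 .$$
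As $\lambda\searrow0$ we have $e_\lambda\to f(x')$ by lower semicontinuity, and $r\to0$ if $f(x')$ is finite. Thus $g(F(x'))=f(x')$, whether finite or not. In particular $g$ is proper.

Finally let $u=F(\bar x)+\nabla F(\bar x)d+e$ with $|e|\le1/(2B)$. Every $\ell$ satisfies
$$\ell(u)=\ell(F(\bar x))+\langle v,d\rangle+\big\langle y,[\nabla F(\bar x)-\nabla F(x)]d+e\big\rangle\le f(\bar x)+(a-|v|)+(1+|v|).$$
So $F(\bar x)+\nabla F(\bar x)d\in\operatorname{int}D$. If $y\in N_D(F(\bar x))$ and $\nabla F(\bar x)^Ty=0$, then $\langle y,\cdot\rangle$ attains its maximum over $D$ at this interior point. Hence $y=0$. □

For the last lemma, suppose $f$ has a carrier $M$ of dimension $k$. After a rigid motion, $\bar x=0$ and $M$ is locally the graph of a mapping $\psi:\mathbb R^k\to\mathbb R^{n-k}$ of the same class, with $\psi(0)=0$ and $\nabla\psi(0)=0$. For small $\rho$, put $f_0(\xi)=f(\xi,\psi(\xi))$ when $|\xi|\le\rho$, and $f_0(\xi)=\infty$ otherwise. Near $0$,
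$$f(\xi,\zeta)=f_0(\xi)+\delta_{\{0\}}(\zeta-\psi(\xi)). \tag{2.3}$$

**Lemma 2.8.** *The function $f_0$ is lsc and solid at $0$, and it has the following properties.*

(a) *If $f$ satisfies $(L_\omega)$, then $f_0$ satisfies the lower estimate with modulus $\omega(2r)$.*

(b) *If $f$ is semialgebraic, so is $f_0$.*

(c) *If $f_0$ is amenable at $0$ with data mapping $F_0$, then $f$ is amenable at $0$ with data mapping $(F_0(\xi),\zeta-\psi(\xi))$.*

**Proof.** Lower semicontinuity is clear. The vectors of $T$ span $\mathbb R^k\times\{0\}$ and project to tangent vectors of $\operatorname{dom}f_0$, so $f_0$ is solid.

If $v\in\partial f_0(\xi)$ with $\xi$ near $0$, then $(v,0)\in\partial f(\xi,\psi(\xi))$ by (2.3). Since $\psi$ is $1$-Lipschitz near $0$, this gives (a). For (b), note that $f_0(\xi)=\min_{|\zeta|\le\rho}f(\xi,\zeta)$ when $|\xi|\le\rho$. For (c), use the model function $g_0(u)+\delta_{\{0\}}(u')$, where $f_0=g_0\circ F_0$. The adjoint Jacobian at $0$ sends $(y,y')$ to $(\nabla F_0(0)^Ty,y')$, so (CQ) is inherited. □

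## 3 Strong amenability and convexity

With $\mathcal C^2$ data, a quadratic change of variables absorbs the part of the lower estimate that grows with $|v|$.

**Theorem 3.1.** *For $f$ lsc and finite at $\bar x$, the following properties are equivalent:*

(a) *$f$ is strongly amenable at $\bar x$;*

(b) *$f$ satisfies $(L_1)$ and has a $\mathcal C^2$ carrier at $\bar x$;*

(c) *$f=\varphi+g\circ\Phi$ near $\bar x$, where $\varphi$ is $\mathcal C^2$, $\Phi$ is a local $\mathcal C^2$ diffeomorphism of $\mathbb R^n$, and $g$ is proper, lsc and convex.*

*The same equivalence holds for $\mathcal C^{1,1}$-amenability, with $\mathcal C^{1,1}$ in place of $\mathcal C^2$. If $f$ is solid, $\varphi$ and $\Phi$ can be taken to be polynomials of degree at most two.*

**Proof.** Proposition 2.4 shows that (a) implies (b). Under (c), the data mapping $(\varphi,\Phi)$ and the model function $u_0+g(u)$ satisfy (CQ), which gives (a).

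Assume (b). By (2.3) and Lemma 2.8(a), it suffices to treat the solid case with $\bar x=0$. Take $c$ from $(L_1)$ and $a,d$ from (2.2), and set
$$e=2cd,\qquad b=4c(a+2),\qquad \Phi(x)=x+|x|^2e,\qquad \tilde f=f+b|\cdot|^2 .$$
Work on a neighborhood where $\nabla\Phi$ has a bounded inverse, $|\langle x,e\rangle|\le\frac14$, and $2b|\langle x,d\rangle|\le1$.

A subgradient of $\tilde f$ at $x$ has the form $\tilde v=v+2bx$ with $v\in\partial f(x)$. It satisfies $\langle\tilde v,d\rangle\le a+2-(1+|v|)$. Solve $\nabla\Phi(x)^Ty=\tilde v$. Because $\nabla\Phi(x)e=(1+2\langle x,e\rangle)e$, we have $\langle y,e\rangle=\sigma c\langle\tilde v,d\rangle$ for some $\sigma\in[1,4]$. Hence $\langle y,e\rangle\le b-c(1+|v|)$, and
$$\begin{aligned}\tilde f(x')-\tilde f(x)&\ge\langle\tilde v,x'-x\rangle+\big(b-c(1+|v|)\big)|x'-x|^2\\&\ge\langle\tilde v,x'-x\rangle+\langle y,e\rangle|x'-x|^2=\langle y,\Phi(x')-\Phi(x)\rangle .\end{aligned}$$
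Thus $\Phi$ supports $\tilde f$. Lemma 2.7 gives (c) with $\varphi=-b|\cdot|^2$. The argument for $\mathcal C^{1,1}$ is identical. □

A strongly amenable function therefore never needs more than $n+1$ data functions. In the representation (c), each subgradient has a unique multiplier, however degenerate the original representation may have been.

## 4 A universal data mapping

The parabola $(t,t^2)$ leaves each of its tangent lines quadratically. To handle $(L_\alpha)$ we need a differentiable curve that, at every point, leaves some supporting hyperplane at the faster rate $|s-t|^{1+\alpha}$. The graph of a convex function cannot do this, being twice differentiable almost everywhere. Additional dimensions make it possible.

We will use the following bound for $\lambda_k=2^k$ and $0<\alpha<1$, obtained by splitting the sum at $\lambda_k|h|=1$:
$$\sum_{k\ge0}\lambda_k^{-\alpha}|h|\min\{1,\lambda_k|h|\}\le S_\alpha|h|^{1+\alpha},\qquad S_\alpha=\frac1{1-2^{\alpha-1}}+\frac1{1-2^{-\alpha}}. \tag{4.1}$$

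**Theorem 4.1.** *Let $0<\beta<\alpha<1$ and*
$$L=\left\lceil\frac{\log_2(1+108S_\alpha)}{(1-\alpha)(\alpha-\beta)}\right\rceil .$$
*There are a $\mathcal C^{1,\beta}$ curve $\gamma:\mathbb R\to\mathbb R^{2L+2}$ with first component $t$, and a bounded mapping $\nu:\mathbb R\to\mathbb R^{2L+2}$, such that*
$$\langle\nu(t),\gamma(s)-\gamma(t)\rangle\ge|s-t|^{1+\alpha}\quad\text{whenever }|s-t|\le1 .$$

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Let $\theta=\alpha-\beta$, and write $j\sim k$ when $j\equiv k \pmod L$. For $k\ge0$ and $0\le l<L$ define
$$z_k(t)=\lambda_k^{-1-\beta}e^{i\lambda_kt},\qquad p_k(t)=\lambda_k^{-\theta}e^{i\lambda_kt},$$
$$Z_l=\sum_{k\sim l}z_k,\qquad P_l=\sum_{k\sim l}p_k,\qquad w=\sum_{j<k,\ j\sim k}\langle p_j,z_k\rangle .$$
Put $\gamma(t)=(t,Z_0(t),\dots,Z_{L-1}(t),w(t))$.

Grouped by $k$, each of $Z_l$ and $w$ is a series whose $k$th term has $r$th derivative $O(\lambda_k^{r-1-\beta})$ for $r=0,1,2$. The derivatives of these series are therefore bounded. Their increments are $O(\sum_k\lambda_k^{-\beta}\min\{1,\lambda_k|h|\})=O(|h|^\beta)$. So $\gamma$ is $\mathcal C^{1,\beta}$. The functions $P_l$ are bounded.

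Fix $t$ and let $G_t(s)=w(s)-\sum_l\langle P_l(t),Z_l(s)\rangle$. Then
$$G_t(s)=-\sum_k\langle p_k(t),z_k(s)\rangle-\sum_{j>k,\ j\sim k}\langle p_j(t),z_k(s)\rangle+\sum_{j<k,\ j\sim k}\langle p_j(s)-p_j(t),z_k(s)\rangle .$$
All three series, and their termwise derivatives in $s$, converge absolutely and uniformly. Let $s=t+h$ with $0<|h|\le1$, and write
$$Ru=u(t+h)-u(t)-hu'(t),\qquad m_k=|h|\min\{1,\lambda_k|h|\}.$$
We estimate the contribution of each series to $RG_t$.

The first contributes $\sum_k\lambda_k^{-1-\alpha}(1-\cos\lambda_kh)$. All terms are nonnegative, and the one with $1\le\lambda_k|h|<2$ is at least
$$\tfrac14(1-\cos1)|h|^{1+\alpha}\ge\tfrac19|h|^{1+\alpha}.$$

For the second, $|Rz_k|\le2\lambda_k^{-\beta}m_k$ and $\sum_{j>k,\,j\sim k}\lambda_j^{-\theta}=\lambda_k^{-\theta}/(2^{L\theta}-1)$. By (4.1), its contribution has absolute value at most
$$2S_\alpha|h|^{1+\alpha}/(2^{L\theta}-1).$$

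In the third, the remainder of the $(j,k)$ term is
$$\langle Rp_j,z_k(t)\rangle+\langle p_j(s)-p_j(t),z_k(s)-z_k(t)\rangle .$$
Since $m_j\le m_k$, each of these two products is at most $2\lambda_j^{1-\theta}\lambda_k^{-1-\beta}m_k$ in absolute value. Also $\sum_{j<k,\,j\sim k}\lambda_j^{1-\theta}\le\lambda_k^{1-\theta}/(2^{L(1-\theta)}-1)$. The contribution therefore has absolute value at most
$$4S_\alpha|h|^{1+\alpha}/(2^{L(1-\theta)}-1).$$

Both $\theta$ and $1-\theta$ are at least $(1-\alpha)\theta$. By the choice of $L$, the last two bounds total at most $|h|^{1+\alpha}/18$. Hence $RG_t\ge|h|^{1+\alpha}/18$, and we may take
$$\nu(t)=18\big(-G_t'(t),-P_0(t),\dots,-P_{L-1}(t),1\big).\qquad\square$$

**Theorem 4.2.** *Let $0<\beta<\alpha<1$. Suppose $f$ is lsc, is finite at $\bar x$, satisfies $(L_\alpha)$ there, and has a carrier $M$. Then $f$ is amenable at $\bar x$. The data mapping can be chosen to depend only on $\alpha,\beta,M,\bar x$, to have at most $(2L+2)n$ components, and to be $\mathcal C^{1,\beta}$ if $M$ is.*

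*Consequently, for $f$ lsc and finite at $\bar x$, the following properties are equivalent:*

(a) *$f$ is $\mathcal C^{1,\beta}$-amenable at $\bar x$ for some $\beta\in(0,1)$;*

(b) *for some $\alpha\in(0,1)$, $f$ satisfies $(L_\alpha)$ and has a $\mathcal C^{1,\alpha}$ carrier at $\bar x$.*

**Proof.** By Lemma 2.8 we may suppose $f$ is solid. Put
$$F(x)=(\gamma(x_1),\dots,\gamma(x_n)),\qquad \hat\nu(x)=(\nu(x_1),\dots,\nu(x_n)).$$
For $|x'-x|\le1$,
$$\langle\hat\nu(x),F(x')-F(x)\rangle\ge\sum_i|x_i'-x_i|^{1+\alpha}\ge|x'-x|^{1+\alpha}. \tag{4.2}$$
The left side has a local minimum at $x'=x$,so $\nabla F(x)^T\hat\nu(x)=0$.

Let $\Pi$ be the coordinate projection with $\Pi F(x)=x$. For $v\in\partial f(x)$, set
$$y=\Pi^Tv-c(1+|v|)\hat\nu(x).$$
Then (2.1) follows from $(L_\alpha)$ and (4.2), and Lemma 2.7 applies. This also proves that (b) implies (a). The converse is Proposition 2.4. □

**Corollary 4.3.** *For $0<\beta<\alpha<1$, every lower-$\mathcal C^{1,\alpha}$ function is locally of the form $g(\gamma(x_1),\dots,\gamma(x_n))$, with $g$ finite and convex.*

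**Proof.** Apply Example 2.3 and the preceding proof. The subgradients are locally bounded, so the affine functions in Lemma 2.7 have bounded slopes and $g$ is finite. □

Thus a max over an infinite family of uniformly $\mathcal C^{1,\alpha}$ functions can be represented through finitely many fixed data functions. For semialgebraic $f$, no modulus needs to be prescribed.

**Theorem 4.4.** *For $f$ semialgebraic, lsc and finite at $\bar x$, the following properties are equivalent:*

(a) *$f$ is amenable at $\bar x$;*

(b) *$f$ has a carrier at $\bar x$ and satisfies $(L_\omega)$ there for some modulus $\omega$.*

*In particular, every semialgebraic lower-$\mathcal C^1$ function is amenable. The representation is not asserted to be semialgebraic.*

**Proof.** Proposition 2.4 gives one implication. For the other, Lemma 2.8 reduces us to the solid case.

Fix a ball $U$ on which the lower estimate holds. Let $\omega_0(r)$ be the least $\kappa\ge0$ such that
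$$f(x')\ge f(x)+\langle v,x'-x\rangle-\kappa(1+|v|)|x'-x|$$
whenever $x,x'\in U$, $|x'-x|\le r$ and $v\in\partial f(x)$. This function is semialgebraic by the Tarski–Seidenberg theorem, and $\omega_0\le c\omega$. A semialgebraic function tending to $0$ as $r\searrow0$ is $O(r^\alpha)$ for some $\alpha\in(0,1)$ [2, Sec. 2.6]. So $(L_\alpha)$ holds on a smaller ball, and Theorem 4.2 applies. □

For fixed $\alpha$, our mapping has $O(n/(\alpha-\beta))$ components. No universal mapping improves on this order.

**Proposition 4.5.** *Let $0<\beta<\alpha<1$, and let $F$ be a $\mathcal C^{1,\beta}$ mapping from a neighborhood of $0\in\mathbb R^n$ into $\mathbb R^m$. If every $\mathcal C^{1,\alpha}$ function is amenable at $0$ with data mapping $F$, then $m\ge n(1-\beta)/(\alpha-\beta)$.*

**Proof.** Work in the Banach space of $\mathcal C^{1,\alpha}$ functions on the closed unit ball. For large integers $B$, let $X_B$ consist of the functions $\varphi$ such that, for each $|x|<1/B$, some $y$ with $|y|\le B$ satisfies
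$$\varphi(x')\ge\varphi(x)+\langle y,F(x')-F(x)\rangle\quad\text{for all }|x'|<1/B .$$
The sets $X_B\cap(-X_B)$ are closed, convex and symmetric, and they cover the space by Proposition 2.4. By Baire's theorem, one of them contains a ball about $0$.

Apply this to the bounded family of functions $-|\cdot-x|^{1+\alpha}$. We obtain a bounded mapping $\hat\nu$ satisfying (4.2) on an open ball $U$. Again $\nabla F(x)^T\hat\nu(x)=0$.

Let $H>0$ be a Hölder constant of $\nabla F$ on $U$. For small $r$, take an $r$-separated subset of $U$ with on the order of $r^{-n}$ points. Put $\varepsilon=r^{\alpha-\beta}/(2H)$, and divide the points into $O(\varepsilon^{-m})$ classes on which $\hat\nu$ varies by at most $\varepsilon$.

Let $y_0$ be a value of $\hat\nu$ on one class, and put $u=\langle y_0,F\rangle$. Distinct points $x,x'$ of that class satisfy
$$u(x')-u(x)-\langle\nabla u(x),x'-x\rangle\ge|x'-x|^{1+\alpha}-\varepsilon H|x'-x|^{1+\beta}\ge\tfrac12|x'-x|^{1+\alpha}.$$
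Adding the same inequality with the points exchanged gives $|\nabla u(x)-\nabla u(x')|\ge r^\alpha$. On the other hand, $\nabla u(x)=\nabla F(x)^T(y_0-\hat\nu(x))=O(\varepsilon)$. Each class thus has $O(r^{-n\beta})$ points. Hence $r^{-n}=O(r^{-m(\alpha-\beta)-n\beta})$ as $r\searrow0$. □

## 5 Obstructions to amenability

Theorem 3.1 loses no smoothness, whereas Theorem 4.2 loses an arbitrarily small part of the exponent. That loss is necessary even if $F$ may depend on $f$.

**Example 5.1.** *Let $0<\alpha<1$, and let $q$ be the $1$-periodic function equal to $t(1-t)$ on $[0,1]$. The function*
$$f(t)=\sum_{k\ge0}2^{-k(1+\alpha)}q(2^kt)$$
*is Lipschitz and satisfies $(L_\alpha)$ everywhere, but it is nowhere $\mathcal C^{1,\alpha}$-amenable.*

**Detail.** The series of one-sided derivatives converge uniformly. So $f$ is Lipschitz, it is differentiable except at dyadic rationals, and $f'_\pm$ are the one-sided limits of $f'$. At each point of $2^{-k}\mathbb Z$ we have $f'_+-f'_-\ge2\cdot2^{-k\alpha}$.

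Since $q(t)+t^2$ is convex and $|q'_\pm|\le1$,
$$q(t+h)\ge q(t)+q'_\pm(t)h-\min\{h^2,2|h|\}.$$
Summing and using (4.1), we get $\partial f=[f'_-,f'_+]$ and $(L_\alpha)$.

Suppose $f$ is amenable somewhere, with $F'$ having $\alpha$-Hölder constant $H>0$. On a compact interval $I_0$, each $t$ then has a multiplier $y$ in a fixed bounded set with
$$f(s)\ge f(t)+\langle y,F(s)-F(t)\rangle\quad\text{for all }s\in I_0.$$
Cover that set by finitely many closed balls of radius $1/(2H)$. For each ball, the points $t$ having such a multiplier in the ball form a closed set. One of these sets contains an open interval $I$. Let $y_0$ be the center of its ball, and put $u=f-\langle y_0,F\rangle$.

At nondyadic $t\in I$ we obtain
$$u(s)\ge u(t)+u'(t)(s-t)-\tfrac12|s-t|^{1+\alpha}\quad\text{for }s\in I.$$
Hence $u'(t')-u'(t)\ge-(t'-t)^\alpha$ for nondyadic $t<t'$ in $I$. Taking the jumps into account, $u'_+$ increases by at least $2^{-k\alpha}$ between consecutive points of $2^{-k}\mathbb Z\cap I$. The total increase is at least $(2^k|I|-2)2^{-k\alpha}$. This tends to infinity with $k$, although $u$ is Lipschitz. □

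To exclude all $\mathcal C^1$ data mappings, we need an obstruction that does not involve the modulus of $\nabla F$. The next lemma supplies one by forcing $m+1$ multiplier differences to be linearly independent.

Write points of $\mathbb R^2$ as $(a,s)$. A *square at $a$* is a set $[a,a+\rho]\times[0,\rho]$ with $\rho>0$.

**Lemma 5.2.** *Suppose a $\mathcal C^1$ mapping $F$ into $\mathbb R^m$ supports $f:\mathbb R^2\to\overline{\mathbb R}$ at $0$. There is a constant $C\ge1$, and for each $\delta>0$ there is a neighborhood $V$ of $0$, with the following property.*

*Let $\varepsilon,\tau\in(0,1)$, let $W\subset[1,\infty)$ be finite and nonempty, and consider a tree of nested squares in $V$ with generations $0,\dots,m+1$. Assume:*

(a) *every square before the last generation has more than $|W|^m(C/\varepsilon)^{2m^2}$ children;*

(b) *any two children of a square $Q$, located at $a$ and $a'$, have sides at most $\varepsilon|a-a'|$;*

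(c) *for any two such children there are $w\in W$ and $0\le s_1<s_2$ such that the four points of $\{a,a'\}\times\{s_1,s_2\}$ lie in $Q$, $f$ has a subgradient of norm at most $w$ at each of them, and*
$$\Delta:=f(a,s_1)-f(a,s_2)-f(a',s_1)+f(a',s_2)$$
*satisfies $|\Delta|\ge w\max\{\delta s_2,\ \tau|a-a'|\}$.*

*Then $\tau^{m+1}\le C\varepsilon$.*

**Proof.** Take $U$ and $B$ from (2.1), with $U$ convex and $B$ also a Lipschitz constant of $F$ on $U$. Choose $V\subset U$ on which $\nabla F$ oscillates by at most $\delta/(8B)$. All implied constants below depend only on $B$ and $m$.

Consider two children as in (c), labeled so that $\Delta>0$. Put $p=(a',s_2)$ and $q=(a,s_1)$, and choose multipliers $y_p,y_q$ at these points with norms at most $2Bw$. By (2.1),
$$\Delta\le\langle y_p,F(a',s_2)-F(a,s_2)\rangle-\langle y_q,F(a',s_1)-F(a,s_1)\rangle .$$
Both increments of $F$ lie within $\delta s_2/(8B)$ of $F(a',0)-F(a,0)$. Replacing them by that vector changes the right side by at most $w\delta s_2/2\le\Delta/2$. Therefore
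$$\langle\mu,z\rangle\ge\frac\tau2,\qquad\text{where}\quad\mu=\frac{y_p-y_q}{w},\quad z=\frac{F(a',0)-F(a,0)}{|a-a'|}. \tag{5.1}$$
Here $|\mu|\le4B$ and $|z|\le B$. Call $(p,q,y_p,y_q,w,z)$ a *record*.

We prove by induction on $l$ that every square of generation $m+1-l$ has a list of $l$ records, with their points $p_i,q_i$ in that square, such that
$$\langle\mu_i,z_i\rangle\ge\tau/2,\qquad\langle\mu_i,z_k\rangle=O(\varepsilon)\quad\text{for }i<k. \tag{5.2}$$
For $l=0$ the list is empty.

Suppose the children of $Q$ have lists of length $l\le m$. Classify the lists by their weights $w_i$ and, to accuracy $\varepsilon$, by their vectors $y_{p_i}/w_i$ and $y_{q_i}/w_i$. For suitable $C$ there are at most $|W|^m(C/\varepsilon)^{2m^2}$ classes. By (a), two children belong to the same class. Label them $a,a'$ as above, and append their record (5.1) to the list of the child at $a$.

To check (5.2), mark the list of the other child with primes. Adding two instances of (2.1) gives
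$$\langle y_{q_i'}-y_{p_i},F(q_i')-F(p_i)\rangle\ge0,\qquad\langle y_{p_i'}-y_{q_i},F(p_i')-F(q_i)\rangle\ge0 .$$
Divide by $w_i|a-a'|$. By (b) and the choice of class, these inequalities become
$$\langle-\mu_i+O(\varepsilon),\,z_{l+1}+O(\varepsilon)\rangle\ge0,\qquad\langle\mu_i+O(\varepsilon),\,z_{l+1}+O(\varepsilon)\rangle\ge0 .$$
Thus $\langle\mu_i,z_{l+1}\rangle=O(\varepsilon)$, which completes the induction.

At the root we have a matrix $(\langle\mu_i,z_k\rangle)$ of order $m+1$. It is singular, since the vectors lie in $\mathbb R^m$. Its entries are bounded, and every term of its determinant other than the diagonal product contains an entry with $i<k$. Hence $(\tau/2)^{m+1}=O(\varepsilon)$. Enlarge $C$ accordingly. □

We can now determine exactly which concave moduli make the necessary conditions sufficient.

**Theorem 5.3.** *For a concave modulus $\omega$ and $n\ge2$, the following properties are equivalent:*

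(a) *every lsc function $f:\mathbb R^n\to\overline{\mathbb R}$ that is finite at a point, satisfies $(L_\omega)$ there and has a carrier there is amenable at that point;*

(b) *$\omega(r)=O(r^\alpha)$ as $r\searrow0$, for some $\alpha>0$.*

*When (b) fails, the counterexample can be taken to have a closed half-space as its domain and to be continuous on it.*

**Proof.** Theorem 4.2 shows that (b) implies (a). Suppose (b) fails. Then for each integer $j\ge3$ there are arbitrarily large integers $N$ with
$$\omega(8^{-jN})\ge8^{-N},$$
since otherwise $\omega(r)=O(r^{1/j})$. Choose such positive integers $N_j$ with $N_{j+1}\ge jN_j$. The index ranges $2N_j<k\le jN_j$ are disjoint.

Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ on $[0,\frac18]$ and to $1$ on $[\frac12,\frac58]$. Put $h_k=8^{-k}$. For $k$ in the $j$th range, define
$$t_k=8^{N_j-k},\qquad\varphi_k(a)=h_k\big(1+\chi(a/t_k)\big).$$
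For all other $k\ge1$, let $\varphi_k\equiv h_k$. Set
$$f(a,s)=\sum_{k\ge1}2^k\max\{0,\varphi_k(a)-s\}.$$
This function is finite and continuous for $s\ge0$, and infinite for $s<0$. It is therefore lsc, and solid at $0$.

We first verify $(L_\omega)$. For $k$ in the $j$th range and $r_j=8^{-jN_j}\le t_k$,
$$|\varphi_k'(a)-\varphi_k'(a')|\le c\,\omega(r_j)\min\{1,|a-a'|/r_j\}\le c\,\omega(|a-a'|).$$
Here $c$ depends only on $\chi$, and the last step uses concavity and monotonicity.

There are no subgradients where $s=0$, because $f(a,0)-f(a,s)\ge2^ks$ for $0<s\le h_k$. Where $s>0$ the sum is locally finite, and the subgradients are the vectors
$$v=\sum_k\sigma_k2^k(\varphi_k'(a),-1),\qquad\sigma_k\in[0,1],\quad\sigma_k(\varphi_k(a)-s)=\max\{0,\varphi_k(a)-s\}.$$
The function $(a',s')\mapsto\sum\sigma_k2^k(\varphi_k(a')-s')$ minorizes $f$ and touches it at $(a,s)$, with gradient $v$. Its gradient has modulus at most $c(\sum\sigma_k2^k)\omega\le c|v|\omega$. This proves $(L_\omega)$. The same formula shows that subgradients at heights $s\ge h_k$ have norm at most $c_02^k$, for a constant $c_0\ge1$.

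Regard $f$ as a function on $\mathbb R^n$ independent of the other variables. It still satisfies $(L_\omega)$ and is solid. If it were amenable at $0$, then by Proposition 2.4 the restriction of its data mapping to the plane would support the planar function. We show that this contradicts Lemma 5.2.

With $m$ the number of components, take $N=N_j$ for large $j$, and set
$$\delta=\frac1{2c_0},\qquad\tau=\frac{8^{-N}}{c_0},\qquad\varepsilon=8^{-(m+2)N},$$
$$R=6m^2(m+2)+1,\qquad k_l=2N+l(R+m+3)N .$$
For large $j$, all indices $k_0<k\le k_{m+1}$ lie in the $j$th range. Let $W$ consist of the corresponding numbers $c_02^k$, so that $|W|=O(N)$.

The squares of generation $l$ have side $8^{N-k_l}$. The root is at $0$, and it lies in $V$ for large $N$. The children of a square of generation $l$ at $b$ are located at
$$a=b+\tfrac12\sum_{k=k_l+1}^{k_l+RN}d_kt_k,\qquad d_k\in\{0,1\}.$$
They lie within their parent. Their number is $2^{RN}=2^N\varepsilon^{-2m^2}$, which gives condition (a) of the lemma for large $N$.

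For $k$ in this sum, the fractional part of $a/t_k$ lies in $[d_k/2,\,d_k/2+1/14]$. Hence $\varphi_k(a)=(1+d_k)h_k$. If two children first differ in digit $k$, then
$$t_k/4\le|a-a'|\le t_k.$$
Their sides are at most $8^{-(m+3)N}t_k$, so condition (b) of the lemma holds.

Take $s_1=h_k$, $s_2=2h_k$ and $w=c_02^k$. Between these heights, the terms of $f$ with larger index vanish, and those with smaller index are affine in $s$ with slope independent of $a$. Only the $k$th term contributes to $\Delta$, and $|\Delta|=2^kh_k$. This gives condition (c).

The lemma now yields $c_0^{-m-1}8^{-(m+1)N}\le C\,8^{-(m+2)N}$, which is false for large $N$. □

That construction uses unbounded subgradients. With a logarithmic modulus, the same obstruction occurs for finite functions.

**Theorem 5.4.** *For every integer $A\ge1$ there is a Lipschitz, lower-$\mathcal C^1$ function on $\mathbb R^2$ that satisfies $(L_\omega)$ everywhere with $\omega(r)=[\log(2+1/r)]^{-A}$, but is not amenable at $0$.*

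**Proof.** For each integer $K\ge4$ we form a tree. Its nodes of depth $j\ge0$ are the points
$$a=2^{-K}+t_1+\dots+t_j,\qquad t_i\in\{2^{-2Ki-1},2^{-2Ki-2},\dots,2^{-2Ki-K}\}.$$
Put $\rho_j=2^{-2K(j+1)}$ and $I(a)=[a,a+\rho_j]$. Then $t_{j+1}\le\rho_j/2$, and $\rho_j\le2^{-K}t_j$ for $j\ge1$.

For $j\ge1$, the interval $[a-t_j/4,a+t_j/4]$ lies in the interval $I(\cdot)$ of the parent. These intervals are disjoint for distinct nodes of the same depth, also across different trees. Moreover $I(a)\subset[a,a+t_j/16]$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac18,\frac18]$ and to $0$ outside $[-\frac14,\frac14]$. Let $\varphi_j$ be the sum of the bumps $K^{-A}t_j\chi((\cdot-a)/t_j)$ over all $K$ and all nodes of depth $j$. Define
$$f(a,s)=\sum_{j\ge1}2^{-j}\max\{0,\varphi_j(a)-s\}=\max_{\sigma\in\{0,1\}^{\mathbb N}}\sum_{j\ge1}\sigma_j2^{-j}(\varphi_j(a)-s).$$

The part of $\varphi_j$ belonging to tree $K$ has $\mathcal C^1$ norm $O(K^{-A})$. Since the supports are disjoint, the functions $\varphi_j$ are $\mathcal C^1$ with uniformly bounded norms. Thus $f$ is lower-$\mathcal C^1$ and has a Lipschitz constant $w\ge1$.

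Over a distance $2^{-l}$ with $l\ge1$, the derivative of that same part varies by $O(K^{-A}\min\{1,2^{3Kj-l}\})$. Considering $K\ge l/(6j)$ and $K<l/(6j)$ separately, we see that this is $O(j^Al^{-A})$. Two points involve at most two trees, and $\sum2^{-j}j^A<\infty$. Example 2.3 therefore gives $(L_\omega)$.

Now let $a,a'$ be nodes of equal depth in tree $K$ whose sequences first differ at index $i$. Label them so that $t:=t_i(a)\ge2t_i(a')$. Then $t/4\le|a-a'|\le2t$. Put $s=K^{-A}t$.

The functions $\varphi_l$ with $l<i$ agree at $a$ and $a'$. We have $\varphi_i(a)=s$ and $\varphi_i(a')\le s/2$. For $l>i$, both values lie in $[0,s/16]$. With $s_1=0$ and $s_2=s$, it follows that
$$\Delta=\sum_{l\ge i}2^{-l}\big(\varphi_l(a)-\varphi_l(a')\big)\ge2^{-i-2}s. \tag{5.3}$$

Suppose $f$ were amenable at $0$ with $m$ components. Set
$$R=2m^2\big(A(m+1)+1\big)+1,\qquad J=R(m+1),\qquad W=\{w\},$$
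$$\delta=2^{-J-2}/w,\qquad\tau=\delta K^{-A}/2,\qquad\varepsilon=K^{-A(m+1)-1}.$$
Apply Lemma 5.2 to the squares $I(a)\times[0,\rho_j]$ at depths $j=0,R,\dots,J$ of tree $K$.

For large $K$ these squares lie in $V$. Each square before the last generation has $K^R=K\varepsilon^{-2m^2}$ children, which gives (a). Two children have sides at most $2^{2-K}|a-a'|$, which gives (b). Condition (c) follows from (5.3). The conclusion
$$(\delta/2)^{m+1}K^{-A(m+1)}\le CK^{-A(m+1)-1}$$
fails for large $K$. □

The Hölder threshold in Theorem 5.3 is exact for extended-real-valued functions. For locally Lipschitz functions alone, Theorems 4.2 and 5.4 leave undecided the non-Hölder moduli that decay faster than every power of $1/\log(1/r)$.

## References

[1] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111 (1983), 429–448.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

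[3] J.-M. Bony, Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires, *Ann. Sci. École Norm. Sup.* 14 (1981), 209–246.

[4] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[5] A. Daniilidis and J. Malick, Filling the gap between lower-$C^1$ and lower-$C^2$ functions, *J. Convex Anal.* 12 (2005), 315–329.

[6] A. S. Lewis, A. Nicolae and T. Tian, Local geometry of feasible regions via smooth paths, preprint 2024.

[7] A. Lytchak, A note on subsets of positive reach, *Math. Nachr.* 297 (2024), 932–942.

[8] J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.* 60 (1954), 383–396.

[9] R. A. Poliquin, Integration of subdifferentials of nonconvex functions, *Nonlinear Anal.* 17 (1991), 385–398.

[10] R. A. Poliquin and R. T. Rockafellar, Amenable functions in optimization, *Nonsmooth Optimization Methods and Applications*, F. Giannessi (ed.), Gordon & Breach, Philadelphia, 1992, 338–353.

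[11] R. A. Poliquin and R. T. Rockafellar, Second-order nonsmooth analysis in nonlinear programming, *Recent Advances in Nonsmooth Optimization*, D. Du, L. Qi and R. Womersley (eds.), World Scientific, 1995.

[12] R. T. Rockafellar, Favorable classes of Lipschitz continuous functions in subgradient optimization, *Progress in Nondifferentiable Optimization*, E. Nurminski (ed.), IIASA, Laxenburg, 1982, 125–143.

[13] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[14] J. E. Spingarn, Submonotone subdifferentials of Lipschitz functions, *Trans. Amer. Math. Soc.* 264 (1981), 77–89.
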